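# Adaptive confidence sets for kinks under shape restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function with a kink of order $\gamma$ is the sum of a truncated power and a smooth part. The known honest and adaptive confidence sets for the location and the size of the kink require the smooth part to be self-similar. We ask which restrictions on its shape can replace this assumption. We answer the question for the restriction that its $m$-th derivative changes sign at most $r$ times, at unknown points. If $m-r\ge\gamma+2$, there are confidence sets which are honest for every sample size, need no bound on any derivative, and adapt to every smoothness in $[\gamma+1,m]$ without a logarithmic loss. If $m-r\le 2$, no adaptation is possible. Each value of $m-r$ in between has its own polynomial rate of partial adaptation. Matching lower bounds determine the rates up to constants.

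**Keywords and phrases:** Adaptive inference, change-point estimation, honest confidence set, real-rooted polynomial, shape restriction.

## 1. Introduction

Consider the fixed design regression model

$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1.1}$$

For a given integer $\gamma\ge1$, the regression function has the form

$$f=a_f\,\kappa_{\theta_f}+g_f,\qquad \kappa_t(x)=(x-t)_+^\gamma/\gamma!, \tag{1.2}$$

with $\theta_f\in(0,1)$, $a_f\ne0$ and $g_f\in C^\gamma[0,1]$. Thus $f$ has a kink of order $\gamma$ with location $\theta_f$ and size $a_f$, and we call $g_f$ its smooth part. We want confidence sets for $(\theta_f,a_f)$ which are honest, that is, valid uniformly over a large class, and which are shorter when $g_f$ is smoother. Kinks describe changes of trend, and their size identifies causal effects in regression kink designs (Card et al., 2015).

If $g_f$ has Hölder smoothness $s\ge\gamma+1$, the minimax rates are $n^{-(s-\gamma+1)/(2s+1)}$ for the location and $n^{-(s-\gamma)/(2s+1)}$ for the size. This is due to Bengs and Holzmann (2019), who build on Goldenshluger et al. (2006) and Cheng and Raimondo (2008). Confidence intervals were studied by Müller (1992) and Mallik et al. (2013). For kinks in time series and panel models see Ng et al. (2026) and Kaddoura (2026).

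Honest intervals for a function value cannot adapt over Hölder classes (Low, 1997; Cai and Low, 2004). One remedy is self-similarity (Picard and Tribouley, 2000; Giné and Nickl, 2010; Bull, 2012). Bengs and Holzmann (2019) take this route for kinks. They assume that the bias of a kernel functional at $\theta_f$ lies between two fixed multiples of $h^{s-\gamma}$ for all small dyadic bandwidths $h$. Their confidence sets are asymptotically honest and attain the minimax rates with $n$ replaced by $n/\log n$.

A second remedy is a shape restriction. Honest intervals for the value of a monotone or convex function at an interior point do adapt (Hengartner and Stark, 1995; Dümbgen, 2003; Cai et al., 2013). For a jump at a known point, with monotonicity on either side, one-sided adaptive intervals are available (Armstrong, 2015; Armstrong and Kolesár, 2018; Kwon and Kwon, 2020). It seems not to have been asked which shapes of the smooth part make adaptive inference on a kink possible.

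We answer this question for the restriction that $g_f^{(m)}$ changes sign at most $r$ times. The sign changes may lie anywhere, including at the kink. Our contributions are the following.

1. Full adaptation is possible if and only if $m-r\ge\gamma+2$. In this case our confidence sets are honest in finite samples over the whole shape class. They have the minimax length for every $s\in[\gamma+1,m]$, without a logarithmic factor, and the errors only need bounded variances.
2. If $m-r\le2$, the restriction does not help. Even when $g_f=0$, honest intervals are as long as the least smooth class dictates.
3. For $\gamma\ge2$ there are $\gamma-1$ intermediate cases. With $j=m-r-3$, the optimal length for the location at smoothness $s$, under honesty at smoothness $\underline s\le s$, is of order
$$n^{-\frac{(s-j)(\underline s-\gamma+1)}{(2s+1)(\underline s-j)}}.$$

The upper bound in the third case is the most delicate step. It compares the log-convexity of the moments of a positive measure with the log-concavity of the coefficients of a polynomial with real zeros.

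Section 2 introduces the function class and a stability inequality. Section 3 contains the confidence sets and the main theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in Section 6, with three technical lemmas proved in the appendix.

## 2. Kink estimation over shape classes

### 2.1. The function class

Let $\lfloor s\rfloor$ be the largest integer strictly below $s$. The class $\mathcal H^s(J,L)$ consists of the functions on the interval $J$ whose derivative of order $\lfloor s\rfloor$ is Hölder continuous with exponent $s-\lfloor s\rfloor$ and constant $L$. Fix $a_*,L>0$ and a nondegenerate compact interval $\Theta\subset(0,1)$. For $s\ge\gamma+1$ let

$$\mathcal F_s=\{f \text{ as in (1.2)}:\ |a_f|\ge a_*,\ \theta_f\in\Theta,\ g_f\in\mathcal H^s([0,1],L)\}.$$

This is the class in Definition 2.1 of Bengs and Holzmann (2019), whose smooth extension $g_{f,\gamma}$ is our $g_f^{(\gamma+1)}$.

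**Definition 2.1** (Shape class). *Let $m\ge\gamma+2$ and $r\ge0$ be integers. A continuous function $g$ on a compact interval $J$ belongs to $\mathcal G_{m,r}(J)$ if, for some real polynomial $p\not\equiv0$ of degree at most $r$, the distribution $p\,g^{(m)}$ is a nonnegative measure on the interior of $J$. We set*
$$\mathcal S=\{f\text{ as in (1.2)}:\ g_f\in\mathcal G_{m,r}([0,1])\}.$$

For $g\in C^m$ the condition says that $g^{(m)}$ changes sign at most $r$ times. Let $\Pi$ be the space of polynomials of degree less than $m$. The condition is preserved under addition of elements of $\Pi$, restriction to subintervals and affine changes of variable.

We distinguish three regimes:

$$\text{(I)}\ \ m-r\ge\gamma+2,\qquad \text{(II)}\ \ 3\le m-r\le\gamma+1,\qquad \text{(III)}\ \ m-r\le2.$$

Put $j=m-r-3$ and $q=\gamma-j$, so that $0\le j\le\gamma-2$ in regime (II). Fix $\underline s\in[\gamma+1,m]$. The class over which we shall guarantee coverage is

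$$\mathcal M=\begin{cases}\mathcal S&\text{in regime (I)},\\ \{f\in\mathcal S:\ g_f\in\mathcal H^{\underline s}([0,1],L)\}&\text{in regimes (II) and (III)}.\end{cases}$$

We write $\underline L=0$ in regime (I) and $\underline L=L$ otherwise.

**Assumption 1** (Errors). The $\varepsilon_i$ are independent and centered, with variances at most a known $\sigma^2>0$.

### 2.2. Stability of the kink

Let $S_1$ and $S_2$ be the sets of odd and of even indices. For an interval $J$, and for a vector $v$ or a function with $v_i=v(x_i)$, define

$$\|v\|_{k,J}=\frac1n\max_{I\subset J}\Big|\sum_{i\in S_k:\,x_i\in I}v_i\Big|,\qquad k=1,2,$$

where $I$ runs over intervals. The next result says that if a function in $\mathcal M$ is close in this seminorm to a polynomial plus a kink, then the two kinks are close.

**Proposition 2.2.** *There is a constant $C_0=C_0(\gamma,m,r,\underline s)$ with the following property. Let $J=[t-H,t+H]\subset[0,1]$ with $nH\ge C_0$, let $\pi\in a\kappa_t+\Pi$ and let $f\in\mathcal M$. Suppose that*
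$$\|f-\pi\|_{k,J}\le H\eta$$
*for some $k\in\{1,2\}$ and some $\eta\ge\underline L/n$. Let $0<h\le H$ in regime (II) and $h=H$ otherwise, and set*
$$R=\underline L\,h^{\underline s-\gamma}+\eta\,H^{-\gamma}(H/h)^q .$$
*If $|a|>C_0(R+\underline LH^{\underline s-\gamma})$, then*

$$|a_f-a|+|a|\,|\theta_f-t|/h\le C_0R, \tag{2.1}$$

$$\|f-\pi\|_{k',[t-H/2,\,t+H/2]}\le C_0H\eta\qquad\text{for both }k'=1,2. \tag{2.2}$$

The proof is in Section 6.2. In regime (I) the bound has no bias term: the lack of fit on a single window controls the error.

### 2.3. Minimax rates

For $s\in[\underline s,m]$ put $H_n=n^{-1/(2s+1)}$. When $s$ is known, the shape restriction does not improve the rates of estimation.

**Theorem 2.3.** *Let the errors be $N(0,\sigma^2)$ and let $s\ge m-r-1$. Then, for some $c>0$,*
$$\liminf_n\inf_{\hat\theta}\sup_{f\in\mathcal S\cap\mathcal F_s}P_f\big(|\hat\theta-\theta_f|\ge cH_n^{s-\gamma+1}\big)>0,\qquad \liminf_n\inf_{\hat a}\sup_{f\in\mathcal S\cap\mathcal F_s}P_f\big(|\hat a-a_f|\ge cH_n^{s-\gamma}\big)>0 .$$

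The proof is in Section 6.4. The condition $s\ge m-r-1$ holds automatically if $m-r\le\gamma+2$. It is natural in the other cases, since by Lemma 6.1 the shape restriction itself forces local smoothness $m-r-1$.

## 3. Adaptive confidence sets

### 3.1. The construction

We invert a test based on sums of residuals over intervals, an idea found in Dümbgen (2003) and Davies et al. (2009), and for densities in Hengartner and Stark (1995). To avoid paying for many scales, we test on a single window. It is selected from half of the sample, split as in Bengs and Holzmann (2019).

*Pilot.* Choose $\tilde f\in\mathcal M$ with

$$\|Y-\tilde f\|_{1,[0,1]}<\inf_{f'\in\mathcal M}\|Y-f'\|_{1,[0,1]}+\sigma n^{-1/2},$$

and let $\tilde\theta,\tilde a$ be the location and the size of its kink. Here and below $f'$ denotes a candidate function. For measurability, take the first suitable member of a fixed sequence in $\mathcal M$ whose vectors of values at the design points are dense among those of $\mathcal M$.

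*Window.* Call $H\in\{2^{-l}:l\in\mathbb N\}$ admissible if $J_H=[\tilde\theta-2H,\tilde\theta+2H]\subset[0,1]$. Let

$$\mathcal P_H=\{a\kappa_t+Q:\ |t-\tilde\theta|\le H,\ |a|\ge|\tilde a|/2,\ Q\in\Pi\},$$

$$\hat\eta(H)=H^{-1}\inf_{\pi\in\mathcal P_H}\|Y-\pi\|_{1,J_H}+\sigma(nH)^{-1/2}. \tag{3.1}$$

In regimes (I) and (II), let $\hat H$ be the largest admissible minimizer of $\hat\eta$. In regime (III), let it be the largest admissible $H\le n^{-1/(2\underline s+1)}$. Put $\hat J=J_{\hat H}$.

*Test.* Given $\alpha\in(0,1)$, accept $f'\in\mathcal M$ if

$$\|Y-f'\|_{2,\hat J}<\frac{2\sigma}{n}\sqrt{\frac{2n\hat H+1}{\alpha}} . \tag{3.2}$$

Let $C_n^{loc}$ and $C_n^{size}$ be the smallest closed intervals containing, respectively, $\theta_{f'}$ and $a_{f'}$ for all accepted $f'$. We write $|\cdot|$ for their lengths, with $|\emptyset|=0$. In regime (I) the construction uses only $\gamma,m,r,\sigma$ and $\alpha$.

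### 3.2. Coverage and optimal length

For $s\in[\underline s,m]$ define $h_n$ and $\rho_n$ as follows.

| Regime | $h_n$ | $\rho_n$ |
|---|---|---|
| (I) | $H_n$ | $h_n^{\,s-\gamma}$ |
| (II) | $H_n^{(s-j)/(\underline s-j)}$ | $h_n^{\,\underline s-\gamma}$ |
| (III) | $n^{-1/(2\underline s+1)}$ | $h_n^{\,\underline s-\gamma}$ |

The optimal length is $h_n\rho_n$ for the location and $\rho_n$ for the size.

**Theorem 3.1.** *Consider model (1.1) under Assumption 1.*

*(i) For every $n$ and every $f\in\mathcal M$,*
$$P_f\big((\theta_f,a_f)\in C_n^{loc}\times C_n^{size}\big)\ge1-\alpha .$$

*(ii) For every $s\in[\underline s,m]$,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal M\cap\mathcal F_s}P_f\big(|C_n^{loc}|>Ch_n\rho_n\ \text{ or }\ |C_n^{size}|>C\rho_n\big)=0 .$$

*(iii) In regime (I), both lengths are $O_P(n^{-1/2})$, uniformly over all $f$ with $g_f\in\Pi$, $|a_f|\ge a_*$ and $\theta_f\in\Theta$.*

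The proof is in Section 6.3. No other procedure achieves better rates, even if it is only asymptotically honest and only for one of the two parameters.

**Theorem 3.2.** *Let the errors be $N(0,\sigma^2)$, let $\alpha<1/2$, and let $s\in[\underline s,m]$ satisfy $s\ge m-r-1$. For every $\epsilon>0$ there is a $c>0$ such that all random intervals $C_n$ with*
$$\liminf_n\inf_{f\in\mathcal S\cap\mathcal F_{\underline s}}P_f(\theta_f\in C_n)\ge1-\alpha$$
*satisfy*
$$\liminf_n\sup_{f\in\mathcal S\cap\mathcal F_{\underline s}\cap\mathcal F_s}P_f\big(|C_n|\ge c\,h_n\rho_n\big)\ge1-2\alpha-\epsilon .$$
*The same holds with $a_f$ and $\rho_n$ in place of $\theta_f$ and $h_n\rho_n$. In regime (III) the bounds hold at a single function with $g_f=0$.*

The proof is in Section 6.4. For $s>\underline s$, the rates in regime (II) are polynomially slower than the minimax rates for smoothness $s$, and polynomially faster than those for smoothness $\underline s$. Hence honest and adaptive confidence sets exist exactly in regime (I).

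**Remark** (Origin of the rates). To move the kink unnoticed, a function of smoothness $\underline s$ must build up, over a short distance $h$, the polynomial by which the two truncated powers differ. In regime (I) it has too few sign changes to do this, and in regime (III) it can do so exactly. In regime (II) it can match the coefficients of $x^{m-1},\dots,x^{j+1}$, but leaves a term of order $h^{\underline s-j}x^j$. From a distance this looks like a kink of order $j$, whose size can be estimated at rate $H_n^{s-j}$. Equating the two sizes gives $h_n$.

## 4. Examples

The smallest values of $m$ correspond to familiar shapes of $g_f^{(\gamma+1)}$, which for an ordinary kink is the second derivative of the smooth part.

| Shape of $g_f^{(\gamma+1)}$ | $(m,r)$ | Adaptation |
|---|---|---|
| monotone | $(\gamma+2,0)$ | full, for $s\in[\gamma+1,\gamma+2]$ |
| at most one inflection | $(\gamma+3,1)$ | full, for $s\in[\gamma+1,\gamma+3]$ |
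| at most one turning point | $(\gamma+2,1)$ | none if $\gamma=1$, partial if $\gamma\ge2$ |
| at most two inflections | $(\gamma+3,2)$ | none if $\gamma=1$, partial if $\gamma\ge2$ |

For instance, let $\gamma=2$, $\underline s=3$ and $s=m=4$. The optimal length for the location is $n^{-1/3}$ if $g_f'''$ is known to be monotone. It is $n^{-8/27}$ if one turning point is allowed, and $n^{-2/7}$ if two are allowed.

The class $\mathcal G_{m,r}$ contains all linear combinations of $r+1$ real exponentials, by Descartes' rule. It also contains $c(x-t)_+^u$ for all real $c$ and $t$ and all $u>0$ with $u\ge m-r-1$. So in regime (I) the smooth part may have an arbitrarily large singularity of order $m-r-1$ arbitrarily close to the kink. The class $\mathcal S$ also contains the broken line used in the simulations of Bengs and Holzmann (2019), which is not self-similar because its bias vanishes. Neither their class nor ours contains the other.

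Convexity of $f$ itself does not help when $\gamma=1$. See the remark at the end of Section 6.4.

## 5. Discussion

The rates depend on the shape restriction only through $m-r$, while $m$ sets the upper end of the range of adaptation. At the threshold $m-r=\gamma+2$, the restriction implies local smoothness $\gamma+1$, with a Hölder constant bounded by the lack of fit at a coarser scale. This observable bound takes over the role of self-similarity.

Our results concern rates. The critical value in (3.2) is conservative, and we have not studied computation or sharp constants. For a fixed location and a fixed polynomial $p$, the search for accepted functions is a convex problem once the sign of the size is fixed, which may be a starting point for an implementation.

## 6. Proofs

### 6.1. Local inequalities

In Sections 6.1 and 6.2 and in the appendix, $C$ denotes constants depending only on $\gamma,m,r,\underline s$. For a polynomial $Q$, let $\|Q\|$ be the largest modulus of its coefficients. Put $\nu=m-\gamma-1\ge1$. Then regime (I) means $r<\nu$, and $q=r+2-\nu$.

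Let $\Gamma$ be a translate of $N^{-1}\mathbb Z$, where $N\ge1$, and define
$$\|v\|_N=N^{-1}\max_{I\subset[-4,4]}\Big|\sum_{y\in I\cap\Gamma}v(y)\Big| .$$
Let $V(v)$ be the sum of the supremum norm and the total variation of $v$ on $[-2,2]$. For intervals $I\subset[-2,2]$,

$$\Big|\int_Iv-N^{-1}\sum_{y\in I\cap\Gamma}v(y)\Big|\le C\,V(v)/N. \tag{6.1}$$

Let $G$ be continuous on $[-4,4]$, let $A,A'\in\mathbb R$ and let $|d|\le1/2$. Define

$$D=A\kappa_0-A'\kappa_d,\qquad \Delta_b=|A-A'|+|A'd|/b,\qquad\Delta=\Delta_1,$$

$$\mu\varphi=(-1)^{\gamma+1}\int G\varphi^{(m)},\qquad T\varphi=A\varphi^{(\nu)}(0)-A'\varphi^{(\nu)}(d).$$

Thus $\mu=\pm G^{(m)}$. Writing $D=(A-A')\kappa_0+A'(\kappa_0-\kappa_d)$ shows that $\|D\|_N+V(D)\le C\Delta$. Integration by parts gives

$$(\mu-T)\varphi=(-1)^{\gamma+1}\int(G-D)\varphi^{(m)},\qquad\varphi\in C_c^\infty(-4,4). \tag{6.2}$$

Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ in a neighborhood of $[-1,1]$. For $l=0,1$ let
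$$\varphi_{l,b}(y)=b^\nu\,\chi(y/b)\,(y/b)^{\nu+l}/(\nu+l)!\,.$$
Then

$$T\varphi_{0,b}=A-A',\qquad T\varphi_{1,b}=-A'd/b\qquad\text{if }|d|\le b. \tag{6.3}$$

The following lemmas are proved in the appendix.

**Lemma 6.1.** *Let $r<\nu$, $G\in\mathcal G_{m,r}([-4,4])$ and $N\ge C$. Then*
$$G\in\Pi+\mathcal H^{m-r-1}([-2,2],C\|G\|_N).$$

**Lemma 6.2.** *Suppose that $\|G-D\|_N\le\eta$, that $G\in\Pi+\mathcal H^u([-2,2],\Lambda)$ for some $u\in[\gamma+1,m]$, and that $N\ge C$. Then:*

*(i) $V(G-D)\le C(\eta+\Lambda+\Delta)$.*

*(ii) $|(\mu-T)\varphi|\le C\big(\eta+(\Lambda+\Delta)/N\big)\|\varphi\|_{C^{m+1}}$ for $\varphi\in C_c^\infty(-2,2)$.*

*(iii) $|\mu(\varphi_{l,b}(\cdot-z))|\le C\Lambda b^{u-\gamma}$ for $l=0,1$, $0<b\le1/2$ and $|z|\le1/2$.*

*(iv) For each $\epsilon\in(0,1/2]$ there is a $C_\epsilon$ such that $\Delta\le C\epsilon\Lambda+C_\epsilon\eta$ whenever $N\ge C_\epsilon$. Here $C$ does not depend on $\epsilon$.*

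**Lemma 6.3.** *Let $r\ge\nu$ and $G\in\mathcal G_{m,r}([-4,4])$. Suppose that the assumptions of Lemma 6.2 hold with $u=\underline s$ and $\Lambda\le N\eta$. There is a $K=K(\gamma,m,r,\underline s)\ge1$ such that*
$$\Delta_b\le K\big(\Lambda b^{\underline s-\gamma}+\eta b^{-q}\big)\qquad\text{whenever }0<b\le1/2\text{ and }|d|\le b/K .$$

### 6.2. Stability: Proof of Proposition 2.2

Write $\pi=a\kappa_t+Q$ and substitute $x=t+Hy/4$. Put

$$G(y)=(g_f-Q)(x),\quad A=a(H/4)^\gamma,\quad A'=a_f(H/4)^\gamma,\quad d=4(\theta_f-t)/H .$$

Then $f-\pi$ becomes $G-D$, and $G\in\mathcal G_{m,r}([-4,4])$. The design points with index in $S_k$ become a grid with $N=nH/8$, and $\|G-D\|_N\le8\eta$. (If $J$ contains $x=0$, we omit this endpoint from the grid, which affects none of the arguments.)

Put $\Lambda=\underline LH^{\underline s}$ and $b=h/(2H)$. In regimes (II) and (III) we have $G\in\Pi+\mathcal H^{\underline s}([-4,4],\Lambda)$. The assumptions give

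$$\Lambda\le8N\eta,\qquad |A|>(C_0/C)\big(\Lambda+\eta+\eta b^{-q}\big). \tag{6.4}$$

*Step 1.* We claim that if $|d|\le1/2$, then

$$\Delta+V(G-D)\le C(\Lambda+\eta). \tag{6.5}$$

In regimes (II) and (III) this follows from Lemma 6.2 (iv) and (i). In regime (I) we have $\|G\|_N\le8\eta+C\Delta$. By Lemma 6.1, Lemma 6.2 applies with $u=m-r-1$ and Hölder constant $C(\eta+\Delta)$. Part (iv) gives
$$\Delta\le C\epsilon(\eta+\Delta)+C_\epsilon\eta .$$
A small fixed $\epsilon$ yields $\Delta\le C\eta$, and part (i) completes the proof of (6.5). The lower bound on $|A|$ was not used in this step.

*Step 2.* Suppose that $|d|>1/2$. Then $A'\kappa_d$ agrees with an element of $\Pi$ on $[-1/2,1/2]$. Dilate this interval to $[-4,4]$, and apply Step 1 with $G+A'\kappa_d$ in place of $G$ and $A\kappa_0$ in place of $D$. This gives $|A|\le C(\Lambda+\eta)$, which contradicts (6.4) for large $C_0$.

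Hence $|d|\le1/2$ and (6.5) holds. For large $C_0$, (6.4) and (6.5) also give $|A'|\ge|A|/2$ and $|d|\le C/C_0$.

*Step 3.* Apply (6.1) to the grids belonging to $S_1$ and $S_2$. Over any subinterval of $[-2,2]$, their normalized sums of $G-D$ differ by at most $C(\Lambda+\eta)/N\le C\eta$. This proves (2.2). In regimes (I) and (III), (2.1) is (6.5) in the original units.

*Step 4.* In regime (II), take $K$ from Lemma 6.3 and $C_0$ so large that $|d|\le1/(2K)$. If $|d|>b/K$, the lemma at the scale $b'=K|d|\in(b,1/2]$ gives
$$|A'|/K\le\Delta_{b'}\le K(\Lambda+8\eta b^{-q}).$$
This again contradicts (6.4) for large $C_0$. So $|d|\le b/K$, and the lemma at the scale $b$ gives $\Delta_b\le CH^\gamma R$, which is (2.1). ∎

### 6.3. Coverage and length: Proof of Theorem 3.1

*Coverage.* The window $\hat J$ depends only on the odd observations and contains at most $2n\hat H+1$ even design points. A sum over a subinterval is a difference of two partial sums. Kolmogorov's inequality, applied conditionally on the odd observations, shows that the true $f$ violates (3.2) with probability at most $\alpha$.

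*Length.* Constants may now depend on all fixed parameters, and all statements are uniform over $f\in\mathcal M\cap\mathcal F_s$. In regime (III) we may take $s=\underline s$, because $f\in\mathcal F_{\underline s}$ and the claimed rates do not depend on $s$. Put $\eta_n=H_n^s=(nH_n)^{-1/2}$.

Let $\pi_f$ be $a_f\kappa_{\theta_f}$ plus the Taylor polynomial of $g_f$ at $\theta_f$ of degree $\lfloor s\rfloor<m$. Write $B_H=[\theta_f-3H,\theta_f+3H]$. For $1/n\le H\le1$, Taylor's theorem and Doob's inequality give

$$\|f-\pi_f\|_{k,B_H}\le CH^{s+1},\qquad \mathbb E\|\varepsilon\|_{k,B_H}\le C(H/n)^{1/2}. \tag{6.6}$$

*Step 1: the pilot.* Since $f\in\mathcal M$,
$$\|\tilde f-f\|_{1,[0,1]}\le2\|\varepsilon\|_{1,[0,1]}+\sigma n^{-1/2}=O_P(n^{-1/2}).$$
Apply Proposition 2.2 to $\tilde f$ and $\pi_f$ with $h=H=n^{-1/(2s+2)}$. By (6.6) we can take $\eta=O_P(H^s)$, so that $R=O_P(H)$. As $|a_f|\ge a_*$, the condition on the size holds with probability tending to one. Therefore

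$$\tilde a-a_f=o_P(1),\qquad\tilde\theta-\theta_f=O_P(n^{-1/(s+1)})=o_P(H_n). \tag{6.7}$$

*Step 2: the window.* Let $H^*$ be the power of two in $(H_n/2,H_n]$. By (6.7), with probability tending to one, $H^*$ is admissible, $\pi_f\in\mathcal P_{H^*}$ and $J_{H^*}\subset B_{H^*}$. In regime (III) we then have $\hat H=H^*$. So in all regimes (6.6) yields
$$\hat\eta(\hat H)\le\hat\eta(H^*)=O_P(\eta_n).$$
The second term of (3.1) now shows that $H_n/\hat H=O_P(1)$.

For fixed $c>0$ and large $n$, summing (6.6) over the powers of two in $[cH_n,1]$ gives
$$\mathbb E\sum_{H}H^{-1}\|\varepsilon\|_{k,B_H}\le Cc^{-1/2}\eta_n .$$
Moreover, $\hat J\subset B_{\hat H}$ as soon as $|\tilde\theta-\theta_f|\le\hat H$. Hence, given $\epsilon>0$, there are $c\in(0,1)$ and $C$ such that for large $n$, with probability at least $1-\epsilon$,

$$\hat H\ge cH_n,\quad|\tilde a|\ge a_*/2,\quad\hat\eta(\hat H)\le C\eta_n,\quad\|\varepsilon\|_{k,\hat J}\le C\hat H\eta_n\ \ (k=1,2). \tag{6.8}$$

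*Step 3: the accepted functions.* We work on the event (6.8). Choose $\pi=a\kappa_t+Q\in\mathcal P_{\hat H}$ with $\|Y-\pi\|_{1,\hat J}\le\hat H\hat\eta(\hat H)$. Then $|a|\ge a_*/4$, and every accepted $f'$ satisfies

$$\|f-\pi\|_{1,\hat J}+\|f'-f\|_{2,\hat J}\le C\hat H\eta_n. \tag{6.9}$$

Fix $H_0\in(0,1]$ with $C_0\underline LH_0^{\underline s-\gamma}\le a_*/8$, and let $H=\min(\hat H,H_0)$. Then $[t-H,t+H]\subset\hat J$ and $H\ge H_0\hat H$. For large $n$ we also have $H\ge cH_n$.

We use Proposition 2.2 twice, with $\eta$ a constant multiple of $\eta_n$. First apply it to $f$ and $\pi$ on $[t-H,t+H]$ with $k=1$. By (2.2) and (6.9),
$$\|f'-\pi\|_{2,[t-H/2,\,t+H/2]}\le CH\eta_n .$$
Then apply it to $f'$ and $\pi$ on this shorter interval with $k=2$.

In both applications $R\le C\rho_n$ and $hR\le Ch_n\rho_n$, for the following reasons.

- In regime (I), $R\le C\eta_nH^{-\gamma}$ and $hR\le C\eta_nH^{1-\gamma}$, where $H\ge cH_n$ and $\gamma\ge1$.
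- In regime (II), take $h=ch_n/2\le H/2$. Since $j\ge0$, we have $R\le C(h_n^{\underline s-\gamma}+H_n^{s-j}h_n^{j-\gamma})=2C\rho_n$.
- In regime (III), $H=H^*$ is of order $h_n$.

In particular $R\to0$, so the condition on $|a|$ holds for large $n$. Now (2.1) and the triangle inequality give
$$|a_{f'}-a_f|\le C\rho_n,\qquad|\theta_{f'}-\theta_f|\le Ch_n\rho_n$$
for all accepted $f'$. This proves (ii).

For (iii), take $\pi_f=f$, so that the first quantity in (6.6) vanishes. Step 1 with a small constant $H$ shows that the pilot is consistent. Steps 2 and 3 then apply with $H_n=h_n$ a small constant and $\eta_n=\rho_n=n^{-1/2}$. ∎

### 6.4. Lower bounds: Proofs of Theorems 2.3 and 3.2

Move the origin to an interior point of $\Theta$, and write $H=H_n$ and $h=h_n$. Let $k_s$ be the number of integers $i$ with $s<i<m$. The assumption $s\ge m-r-1$ gives $k_s\le r$.

*Building blocks.* Let $v\in C_c^\infty(0,1)$, and let $v^{(-m)}$ be its $m$-fold antiderivative vanishing on $(-\infty,0]$. For $x\ge1$,

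$$v^{(-m)}(x)=\sum_{i<m}\ell_i(v)x^i,\qquad\ell_i(v)=\frac{(-1)^{m-1-i}}{i!\,(m-1-i)!}\int z^{m-1-i}v(z)\,dz .$$

Define
$$Uv=v^{(-m)}-\sum_{s<i<m}\ell_i(v)\,x_+^i .$$
We need two properties of these functions.

(a) We have $x^{k_s}(Uv)^{(m)}=x^{k_s}v$, because the subtracted terms contribute derivatives of order less than $k_s$ of the point mass at zero. Hence a linear combination of dilates of such functions lies in $\mathcal G_{m,r}$ if its $m$-th derivative has at most $r-k_s$ sign changes on $(0,\infty)$.

(b) Let $u\in\{\underline s,s\}$, and suppose that $Uv$ has degree at most $u$ on $[1,\infty)$. This is always true for $u=s$. The derivative of order $\lfloor u\rfloor$ is then Lipschitz, and it is constant on $[1,\infty)$ unless $u$ is an integer. Thus $b^u(Uv)(\cdot/b)\in\mathcal H^u(\mathbb R,C_v)$ for all $b>0$. Also, a function in $\mathcal H^s(\mathbb R,\Lambda)$ that vanishes on $(-\infty,0]$ lies in $\mathcal H^{\underline s}([-1,1],C\Lambda)$.

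Fix $w\in C_c^\infty(1/2,1)$ with $w\ge0$ and $w\not\equiv0$. The Gram matrix of the monomials with weight $w$ is nonsingular. So for $0\le i\le\gamma$ there is a $Q_i\in\Pi$ with $\ell_l(wQ_i)=1_{\{l=i\}}$ for all $l<m$. The function $E_i=U(wQ_i)$ satisfies $E_i(x)=x^i$ for $x\ge1$ and $|E_i^{(m)}|\le Cw$.

*Hypotheses.* Let $c>0$ be small. The constants $C$ below do not depend on $c$. Put $a_0=2a_*$ and

$$f_0=a_0\kappa_0+g_0,\qquad f_1=a_1\kappa_\delta+g_1,\qquad g_0(x)=cH^s(Uw)(x/H),$$

where $a_1\to a_0$, $\delta\to0$ and $g_1$ are chosen below. By (a) and (b), $f_0\in\mathcal S\cap\mathcal F_{\underline s}\cap\mathcal F_s$. Define $\beta_0,\dots,\beta_\gamma$ by

$$\sum_{i\le\gamma}\beta_ix^i=\frac{a_0x^\gamma-a_1(x-\delta)^\gamma}{\gamma!}.$$

Then $\beta_\gamma=(a_0-a_1)/\gamma!$ and $\beta_{\gamma-1}=a_1\delta/(\gamma-1)!$, and $|\beta_i|\le C|\delta|^{\gamma-i}$ for $i<\gamma$.

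*Regime (I) and Theorem 2.3.* Take $a_1=a_0+c^2H^{s-\gamma}$, $\delta=c^2H^{s-\gamma+1}$ and
$$g_1(x)=g_0(x)+\sum_{i\le\gamma}\beta_iH^iE_i(x/H).$$
We have $|\beta_i|H^i\le Cc^2H^s$. Hence, on $(0,\infty)$,
$$g_1^{(m)}\ge c(1-Cc)H^{s-m}w(\cdot/H)\ge0,$$
and $f_1\in\mathcal S\cap\mathcal F_{\underline s}\cap\mathcal F_s$. The difference $f_1-f_0$ vanishes outside $[0,H]$ and is bounded by $Cc^2H^s$. This construction is valid in all three regimes.

*Regime (II).* Let $\mathcal I$ be the set of integers $i$ with $j<i<m$, $i\le s$ and $i\notin\{\gamma-1,\gamma\}$. It has $(m-1-j)-k_s-2=r-k_s$ elements. As in Richardson extrapolation, define

$$\sum_{l=0}^{r-k_s}\omega_lz^l=\prod_{i\in\mathcal I}(1-2^{m-i}z),\qquad v(x)=\sum_{l=0}^{r-k_s}\omega_l\,w(2^lx).$$

The summands have disjoint supports. So $v$ has at most $r-k_s$ sign changes, and $v=w$ on $[1/2,\infty)$. Further,
$$\ell_i(v)=\ell_i(w)\prod_{i'\in\mathcal I}(1-2^{i-i'}),$$
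which vanishes exactly for $i\in\mathcal I$. Consequently, for $x\ge1$,

$$(Uv)(x)=\ell_\gamma(v)x^\gamma+\ell_{\gamma-1}(v)x^{\gamma-1}+\sum_{i\le j}\ell_i(v)x^i,\qquad\ell_\gamma(v)\,\ell_{\gamma-1}(v)\ne0 .$$

Choose $a_1$ and $\delta$ so that $\beta_i=c^2h^{\underline s-i}\ell_i(v)$ for $i=\gamma-1,\gamma$. Then $|a_1-a_0|$ is of order $c^2\rho_n$, and $|\delta|$ is of order $c^2h\rho_n=o(h)$. Set

$$g_1(x)=g_0(x)+c^2h^{\underline s}(Uv)(x/h)+\sum_{i\le\gamma-2}\beta_ih^iE_i(x/h)-c^2\sum_{i\le j}\ell_i(v)\,h^{\underline s-i}H^iE_i(x/H). \tag{6.10}$$

Since $h\le H$ and $h^{\underline s-j}=H^{s-j}$, we have

$$|\beta_i|h^i=o(h^{\underline s})\quad(i\le\gamma-2),\qquad h^{\underline s-i}H^i\le H^s\quad(0\le i\le j). \tag{6.11}$$

By (b), $f_1\in\mathcal F_{\underline s}$ for small $c$ and large $n$.

We next count the sign changes of $g_1^{(m)}$ on $(0,\infty)$. By (6.11), the two middle terms of (6.10) contribute
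$$c^2h^{\underline s-m}\big(v+o(1)w\big)(\cdot/h).$$
This function has at most $r-k_s$ sign changes and is nonnegative on $[h/2,\infty)$, where it does not vanish identically. The two outer terms contribute $c(1+O(c))H^{s-m}w(\cdot/H)$, which is nonnegative and supported in $[h/2,\infty)$. They add no sign change, so $f_1\in\mathcal S$ by (a).

The difference $f_1-f_0$ vanishes for $x\le-h$. For $x\ge h$ it equals
$$c^2\sum_{i\le j}\ell_i(v)\,h^{\underline s-i}\big(x^i-H^iE_i(x/H)\big),$$
which vanishes for $x\ge H$. On $[-h,h]$ we have $|a_1\kappa_\delta-a_0\kappa_0|\le Cc^2h^{\underline s}$. By (6.11), $f_1-f_0$ is therefore supported in $[-H,H]$ and bounded by $Cc^2H^s$.

*Regime (III).* The shape classes increase with $r$, so we may assume $r=m-2$, that is, $j=-1$. Repeat the last construction with $g_0=0$ and $h=n^{-1/(2\underline s+1)}$. The final sum in (6.10) is empty. As before $f_1\in\mathcal S\cap\mathcal F_{\underline s}$. Now $f_1-f_0$ is supported in $[-h,h]$ and bounded by $Cc^2h^{\underline s}$.

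*Conclusion.* In each case the Kullback–Leibler divergence satisfies
$$\frac1{2\sigma^2}\sum_i\big(f_1(x_i)-f_0(x_i)\big)^2\le Cc^4 .$$
By Pinsker's inequality, the total variation distance between $P_{f_0}$ and $P_{f_1}$ is at most $\epsilon$ for small $c$.

For the first pair of hypotheses, any estimator then misses by at least half the parameter distance with probability at least $(1-\epsilon)/2$ under one of them. This proves Theorem 2.3.

An asymptotically honest interval contains both parameter values with $P_{f_0}$-probability at least $1-2\alpha-\epsilon-o(1)$. These values differ by a constant multiple of $h_n\rho_n$ for the location and of $\rho_n$ for the size. This proves Theorem 3.2. ∎

**Remark.** The construction for regime (III) also works for $\gamma=1$, $m=2$, $r=0$ and any $\underline s\ge2$, with $v=w$ and $Uv=w^{(-2)}$. Both $f_0$ and $f_1$ are then convex. So convexity of $f$ permits no adaptation. The number $m-2$ of sign changes in this regime is familiar from higher-order kernels (Gasser et al., 1985).

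## Appendix A: Proofs of the local inequalities

If $G\in\mathcal G_{m,r}([-4,4])$, we may assume that $\lambda=p\mu$ is a nonnegative measure with

$$p(y)=\pm\prod_{l=1}^r(y-t_l),\qquad t_l\in[-4,4]. \tag{A.1}$$

Indeed, we can divide by the factors of $p$ without zeros in $(-4,4)$, and then multiply by a power of $y+4$. Square brackets denote divided differences, with repeated nodes allowed. We use the standard bound $|\varphi[y_0,\dots,y_k]|\le\|\varphi^{(k)}\|_\infty/k!$.

### A.1. Proof of Lemma 6.1

The first step is the classical fact that a function whose $m$-th derivative has constant sign is enclosed by interpolating polynomials.

Split $(2,4)$ into $r+1$ open intervals of equal length. One of them contains no zero of $p$, so $G^{(m)}$ has constant sign there. By mollification, all divided differences of $G$ of order $m$ with distinct nodes in that interval have the same sign or vanish.

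Split that interval into $2m+1$ open pieces of equal length. For $N\ge C$, the mean of $G$ over the grid points in each piece is at most $C\|G\|_N$ in modulus. By continuity, the odd-numbered pieces contain points $z_0<\dots<z_m$ with $|G(z_i)|\le C\|G\|_N$.

Let $Q_0,Q_1\in\Pi$ interpolate $G$ at $z_0,\dots,z_{m-1}$ and at $z_1,\dots,z_m$, respectively. The nodes are well separated, so $\|Q_0\|+\|Q_1\|\le C\|G\|_N$. For $y$ in the second piece, which we call $I_+$,

$$G(y)-Q_l(y)=G[z_l,\dots,z_{l+m-1},y]\prod_{i=l}^{l+m-1}(y-z_i),\qquad l=0,1 .$$

The two products have opposite signs. Hence $G(y)$ lies between $Q_0(y)$ and $Q_1(y)$, and $|G|\le C\|G\|_N$ on $I_+$. In the same way we find an interval $I_-\subset(-4,-2)$ with this property.

Choose a smooth $\chi_1\ge0$ with $\|\chi_1\|_{C^m}\le C$ which equals one between $I_-$ and $I_+$ and vanishes outside their convex hull. If $Q$ has degree at most $r<m$, then $(\chi_1Q)^{(m)}$ vanishes outside $I_-\cup I_+$. Therefore
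$$|\mu(\chi_1Q)|\le C\|G\|_N\|Q\| .$$
Taking $Q=p$ gives $\int\chi_1\,d\lambda\le C\|G\|_N$.

Now let $\varphi\in C_c^\infty(-2,2)$. Newton's interpolation formula at $t_1,\dots,t_r$ gives $\varphi=Q+p\psi$, where $Q$ has degree less than $r$, $\psi$ is smooth, and $\|Q\|+\|\psi\|_\infty\le C\|\varphi\|_{C^r}$. Since $\varphi=\chi_1\varphi$,

$$|\mu\varphi|\le|\mu(\chi_1Q)|+\int\chi_1|\psi|\,d\lambda\le C\|G\|_N\|\varphi\|_{C^r}\le C\|G\|_N\|\varphi^{(r+1)}\|_{L^1}.$$

By the Hahn–Banach theorem, $G^{(m)}=v^{(r+1)}$ on $(-2,2)$ for some $v$ with $\|v\|_\infty\le C\|G\|_N$. Thus $G$ differs from an $(m-r-1)$-fold antiderivative of $v$ by an element of $\Pi$. ∎

### A.2. Proof of Lemma 6.2

(i) After subtracting a Taylor polynomial, we have $G=Q+G_1$ on $[-2,2]$ with $Q\in\Pi$ and $V(G_1)\le C\Lambda$. On $\Pi$, the norm $V$ is equivalent to the norm $\max_{I\subset[-2,2]}|\int_IQ|$. Since $Q=(G-D)+D-G_1$, (6.1) gives
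$$V(Q)\le C(\eta+\Lambda+\Delta)+CV(Q)/N .$$
The last term can be absorbed for $N\ge C$, and (i) follows.

(ii) Summation by parts bounds the normalized grid sum of $(G-D)\varphi^{(m)}$ by $C\eta\|\varphi\|_{C^{m+1}}$. By (6.1), this sum differs from the integral in (6.2) by at most $CV(G-D)\|\varphi\|_{C^{m+1}}/N$. Now use (i).

(iii) On $[z-2b,z+2b]$, the function $G$ is within $C\Lambda b^u$ of an element of $\Pi$. The $m$-th derivative of the test function is orthogonal to $\Pi$ and has $L^1$-norm at most $Cb^{\nu-m+1}=Cb^{-\gamma}$.

(iv) If $|d|\le\epsilon$, use the test functions in (6.3) with $b=\epsilon$. If $|d|>\epsilon$, use
$$T\varphi_{0,\epsilon/2}=A,\qquad T\big(\varphi_{0,\epsilon/2}(\cdot-d)\big)=-A' .$$
In either case (ii), (iii) and $u\ge\gamma+1$ give
$$\Delta\le C\epsilon\Lambda+C_\epsilon\big(\eta+(\Lambda+\Delta)/N\big).$$
Taking $N$ large in terms of $\epsilon$ proves the claim. ∎

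### A.3. Proof of Lemma 6.3

We need a consequence of Newton's inequalities, with the usual proof due to Laguerre.

**Lemma A.1.** *Let $F=\sum_ic_iy^i$ be a nonzero real polynomial without nonreal zeros, and suppose that $c_\nu^2\le c_{\nu-1}c_{\nu+1}$. Then $c_i=0$ for all $i\le\nu$, or $c_i=0$ for all $i\ge\nu$.*

*Proof.* Suppose that $\deg F\ge\nu$. For $1\le i\le\nu$, the polynomial $E=F^{(i-1)}$ is nonconstant, and by Rolle's theorem its zeros $z_l$ are real. If $E(0)\ne0$, then
$$E'(0)^2-E(0)E''(0)=E(0)^2\sum_lz_l^{-2}>0 .$$
In other words, $c_{i-1}\ne0$ implies $ic_i^2>(i+1)c_{i-1}c_{i+1}$. For $i=\nu$ this forces $c_{\nu-1}=0$, and hence $c_\nu=0$. Taking $i=\nu-1,\dots,1$ in turn gives $c_{\nu-2}=\dots=c_0=0$. ∎

*Proof of Lemma 6.3.* Lemma 6.2 (ii) and (iv), together with $\Lambda\le N\eta$, give

$$|(\mu-T)(\chi Q)|\le C\eta\|Q\|\qquad\text{for }\deg Q\le r+2. \tag{A.2}$$

Suppose that $|d|\le b/K$ and that the conclusion fails. We derive a contradiction for large $K$. Since $q\ge2$, the function $\beta\mapsto\beta^q\Delta_\beta$ is increasing. Therefore

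$$\Lambda b^{\underline s-\gamma}<\Delta_b/K,\qquad\eta\beta^{-q}<\Delta_\beta/K\quad\text{for all }\beta\in[b,1]. \tag{A.3}$$

*Step 1: linearization.* Put $\tau_1=\nu!\,(A-A')$ and $\tau_0=-(\nu+1)!\,A'd$. Let $T_0\varphi$ be the coefficient of $y^{\nu+1}$ in the Taylor expansion of $(\tau_1y+\tau_0)\varphi(y)$ at zero. Then

$$|T\varphi-T_0\varphi|\le|A'|d^2\sup_{|y|\le|d|}|\varphi^{(\nu+2)}(y)|. \tag{A.4}$$

With $p$ from (A.1), the polynomial
$$F(y)=(\tau_1y+\tau_0)\,p(y)=\sum_iF_iy^i$$
is nonzero and has only real zeros. Also $T_0(y^ip)=F_{\nu+1-i}$. For $\beta\in[b,1]$ define

$$W_\beta=\prod_{l=1}^r(\beta+|t_l|),\qquad Z_\beta=\|F(\beta\,\cdot)\|,\qquad c_i(\beta)=F_i\beta^i/Z_\beta .$$

For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. Hence

$$C^{-1}\beta\Delta_\beta W_\beta\le Z_\beta\le C\beta\Delta_\beta W_\beta. \tag{A.5}$$

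*Step 2: positivity.* For $i=0,1,2$ let $\lambda_i=\int\chi y^i\,d\lambda=\mu(\chi y^ip)$. The Leibniz rule gives

$$|(y^ip)^{(l)}|\le C\beta^{i-l}W_\beta\qquad\text{on }[-\beta,\beta]. \tag{A.6}$$

By (A.2), (A.4) and (A.6),
$$|\lambda_i-F_{\nu+1-i}|\le C\eta+C|A'|d^2\beta^{i-\nu-2}W_\beta .$$
Multiply by $\beta^{\nu+1-i}/Z_\beta$, and use (A.5), $W_\beta\ge\beta^r$ and (A.3). This gives

$$\Big|\frac{\lambda_i\beta^{\nu+1-i}}{Z_\beta}-c_{\nu+1-i}(\beta)\Big|\le C\Big(\frac{\eta\beta^{-q}}{\Delta_\beta}+\frac{|d|}{\beta}\Big)\le\frac CK. \tag{A.7}$$

Since $\chi\lambda$ is a nonnegative measure, $\lambda_1^2\le\lambda_0\lambda_2$. It follows that

$$c_\nu(\beta)^2\le c_{\nu-1}(\beta)\,c_{\nu+1}(\beta)+C/K\qquad\text{for all }\beta\in[b,1]. \tag{A.8}$$

*Step 3: from scale one to scale $b$.* Let
$$\xi(\beta)=\max_{i\le\nu}|c_i(\beta)|,\qquad\zeta(\beta)=\max_{i\ge\nu}|c_i(\beta)| .$$
The larger of these two numbers equals one. By Hurwitz's theorem, the real polynomials of degree at most $r+1$ and norm one without nonreal zeros form a compact set. So Lemma A.1 and (A.8) imply
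$$\min\big(\xi(\beta),\zeta(\beta)\big)\le\epsilon_K\qquad\text{for all }\beta\in[b,1].$$
Here $\epsilon_K$ depends only on $K$ and the fixed parameters, and $\epsilon_K\to0$ as $K\to\infty$. We may assume that $\epsilon_K\ge1/K$.

We have $F_{r+1}=\pm\tau_1$ and $F_r=\pm(\tau_0-\tau_1\sum_lt_l)$. Since $r\ge\nu$ and $|t_l|\le4$, this gives $\zeta(1)\ge1/C$. Hence $\xi(1)\le\epsilon_K<1$ for large $K$. The continuous function $\xi$ takes its values in $[0,\epsilon_K]\cup\{1\}$, so $\xi(b)\le\epsilon_K$ as well. With (A.5) and (A.7) we obtain

$$|F_i|\le C\epsilon_K\Delta_bW_b\,b^{1-i}\quad(i\le\nu),\qquad\lambda_2\le C\epsilon_K\Delta_bW_b\,b^{2-\nu}. \tag{A.9}$$

*Step 4: testing at scale $b$.* Let $\varphi$ be $\varphi_{0,b}$ or $\varphi_{1,b}$. Interpolation at the nodes $0,0,t_1,\dots,t_r$ gives

$$\varphi=Q+y^2p\,\psi,\qquad\psi(y)=\pm\varphi[0,0,t_1,\dots,t_r,y],$$

where $\deg Q\le r+1$ and $\|Q\|\le C\|\varphi\|_{C^{r+1}}\le Cb^{-q}$. We claim that

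$$\|\psi^{(i)}\|_\infty\le Cb^{\nu-2-i}/W_b,\qquad0\le i\le\nu+2. \tag{A.10}$$

To see this, call $t_l$ far if $|t_l|>3b$. Let $p_1$ be the product of the factors $y-t_l$ over the far nodes, and let $r_0$ be the number of the remaining $t_l$. Since $\varphi$ is supported in $(-2b,2b)$, the quotient $\varphi/p_1$ is smooth. Its derivative of order $l$ is bounded by $Cb^{\nu-l}/|p_1(0)|$.

The identity $((y-t)v)[t,y_0,\dots,y_k]=v[y_0,\dots,y_k]$ removes the far nodes one at a time. It shows that $\pm\psi^{(i)}(y)/i!$ is a divided difference of $\varphi/p_1$ of order $r_0+2+i$. As $W_b\le Cb^{r_0}|p_1(0)|$, this proves (A.10).

Since $\varphi=\chi\varphi$, and $\chi=1$ near $0$ and $d$,

$$T\varphi=\mu\varphi-(\mu-T)(\chi Q)-\int\chi y^2\psi\,d\lambda+T_0(y^2p\psi)+(T-T_0)(y^2p\psi).$$

Each of the five terms is at most $C\epsilon_K\Delta_b$ in modulus.

1. The first is at most $C\Lambda b^{\underline s-\gamma}$ by Lemma 6.2 (iii), and (A.3) applies.
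2. The second is at most $C\eta b^{-q}$ by (A.2), and (A.3) applies again.
3. The third is at most $\lambda_2\|\psi\|_\infty$, which is bounded by (A.9) and (A.10).
4. The fourth equals $\sum_{i=0}^{\nu-1}F_{\nu-1-i}\,\psi^{(i)}(0)/i!$, which is also bounded by (A.9) and (A.10).
5. The fifth is at most $C|A'|d^2b^{-2}\le C\Delta_b/K$ by (A.4), (A.6) and (A.10).

By (6.3) we conclude that $0<\Delta_b\le C\epsilon_K\Delta_b$. This is impossible for large $K$. ∎

## References

Armstrong, T. B. (2015). Adaptive testing on a regression function at a point. *Ann. Statist.* 43, 2086–2101.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bengs, V. and H. Holzmann (2019). Adaptive confidence sets for kink estimation. *Electron. J. Stat.* 13, 1523–1579.

Bull, A. D. (2012). Honest adaptive confidence bands and self-similar functions. *Electron. J. Stat.* 6, 1490–1516.

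Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32, 1805–1840.

Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

Card, D., D. S. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* 83, 2453–2483.

Cheng, M. and M. Raimondo (2008). Kernel methods for optimal change-points estimation in derivatives. *J. Comput. Graph. Statist.* 17, 56–75.

Davies, P. L., A. Kovac and M. Meise (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37, 2597–2625.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.

Gasser, T., H.-G. Müller and V. Mammitzsch (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. B* 47, 238–252.

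Giné, E. and R. Nickl (2010). Confidence bands in density estimation. *Ann. Statist.* 38, 1122–1170.

Goldenshluger, A., A. Tsybakov and A. Zeevi (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* 34, 350–372.

Hengartner, N. W. and P. B. Stark (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* 23, 525–550.

Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.

Kwon, K. and S. Kwon (2020). Inference in regression discontinuity designs under monotonicity. arXiv:2011.14216.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Mallik, A., M. Banerjee and B. Sen (2013). Asymptotics for p-value based threshold estimation in regression settings. *Electron. J. Stat.* 7, 2477–2515.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* 20, 737–761.

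Ng, W. L., X. Tang, M. L. Cheung, J. Gao, C. Y. Yau and H. Dette (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.

Picard, D. and K. Tribouley (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.* 28, 298–335.
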